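# Pullbacks as Sums of Jets: An Output-sensitive Cheap Gradient Principle at All Simple Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Mak and Ong proved that the reductions of their differential-form pullback language preserve meaning. Their theorem neither ensures that a derivative is reached nor bounds the cost. We give a new evaluation strategy that does both. It is sound and adequate for a language with general recursion, sign tests (undefined at zero) and nested differentiation, into which the pullback language translates.

Let $K:\sigma\Rightarrow\mathsf R$ be a closed program, at any simple type $\sigma$, that terminates on the $\eta$-long zero. We compute its derivative at zero as a finite sum of jets of point evaluations, for a constant multiple of the cost of that one run. With unit-cost smooth primitives of bounded arity, the constant is independent of the program, the type and the nesting depth. The sum is correct in every direction, definable or not, along which $K$ is defined. In particular, every closed pullback term of dual type evaluates to an explicit formula for its denotation in convenient vector spaces.

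## 1 Introduction

For a program $F:\mathbb R^n\to\mathbb R$, reverse-mode automatic differentiation (AD) has two virtues.

- It is *explicit*. The result is a list of numbers, which can be paired with any direction without running $F$ again.
- It is *cheap*. The list costs a constant multiple of one run of $F$, plus the cost of writing it down. This is the cheap gradient principle [BS83, GW08].

In a higher-order language, the input of $F$ may be a function or a functional. Mak and Ong [MO20] cover this case by viewing reverse mode as the pullback of differential 1-forms. Their main theorem says that their reductions are sound in differential $\lambda$-categories with Hahn–Banach separation. Consequently, *if* a pullback reduces to a term of a certain shape, that term denotes the derivative [MO20, §§4.4–4.5]. The shape is not always reached, and the term can be exponentially large (Section 5.1).

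Later work obtains the two virtues separately. CHAD [Vák21, VS22] has explicit cotangents at function types, but its rules for these types can have exponential overhead [SV24]. The provably efficient methods [BMP20, K+22, SV24] use higher-order functions internally, but differentiate with respect to first-order data. None of these results concerns programs that contain derivative operators themselves.

*Can reverse mode be both explicit and cheap at every type, even for programs that take derivatives?* We show that it can.

**Contributions.** Section 3 gives a tape machine for a higher-order language with recursion and nested gradients, together with a translation of the pullback language. Section 4 proves the following.

1. The machine is sound and adequate (Theorem 4.4).
2. Suppose that $K:\sigma\Rightarrow\mathsf R$ runs on the $\eta$-long zero with cost $T$. Its derivative at zero is then a sum of jets, one for each real number read from the argument, and this sum is computed with cost $O(T)$. The sum can be paired with a direction without rerunning $K$ (Theorem 4.5, the main result).
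3. For uncurried $\sigma$, the gradient of $F$ at $A:\sigma$ has cost linear in the cost of $F\,A$, the size of $\sigma$ and the number of coefficients output (Corollary 4.6). At curried types, the output alone can be quadratic in the cost of $F\,A$ (Proposition 4.8).
4. Every closed Mak–Ong term of dual type evaluates to such a sum. The sum is correct in every *standard* differential $\lambda$-category (Section 4.2), including convenient vector spaces (Corollary 4.7).

The main step is a formula for the effect of a call made inside several nested reverse sweeps. This effect is a single jet, and its coefficients are already on the tape.

Our results concern closed programs and unit-cost real arithmetic with primitives of bounded arity. Pullbacks and gradients may be nested freely inside a program. The conversion to a sum of jets is applied to the whole program and is not itself a term former. Three routine proofs are in the Appendix.

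## 2 Reverse-mode Automatic Differentiation

### 2.1 Tapes and Sweeps

Fix a set $\mathcal F$ of *primitives*, each a smooth real function on an open subset of some $\mathbb R^n$ with $n\le n_0$. We assume that $\mathcal F$ contains multiplication and the real constants, and is closed under partial derivatives. Constants hidden in $O(\cdot)$ depend only on $n_0$.

A *tape* is a finite sequence of *gates* $g_1,g_2,\dots$. The gate $g_j$ is either a sum $z_{a_1}+\dots+z_{a_n}$ of any length $n\ge0$, or $f(z_{a_1},\dots,z_{a_n})$ with $f\in\mathcal F$. In both cases all $a_i<j$, and the gate has *size* $n+1$. The index $j$ is a *node*. The tape stores its value $\zeta_j=g_j(\zeta)$, which must be defined. A *copy* of $a$ is the one-term sum $z_a$.

Let $I=[\ell,o]$ be an interval ending at the last node. A *sweep* $s$ of $I$ keeps a list $L_j$ for each $j\in I$, and one spare list that serves as $L_j$ for all $j<\ell$. It appends the constant $1$ and puts that node on $L_o$. Then, for $j=o,o-1,\dots,\ell$:

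1. It appends the sum of $L_j$. We call this node $s(j)$, the *adjoint* of $j$.
2. If $g_j$ is a sum, it puts $s(j)$ on $L_a$ for each operand $a$.
3. If $g_j=f(z_{a_1},\dots,z_{a_n})$, then for each $i$ it appends $\partial_if(z_{a_1},\dots,z_{a_n})$, appends the product of this with $z_{s(j)}$, and puts the product on $L_{a_i}$.

Finally it appends the sum of the spare list. This last gate only makes the counting below exact. Eliminating the auxiliary nodes gives
$$z_{s(j)}=[j=o]+\sum_{i\in I}z_{s(i)}\,\partial_jg_i(z).\tag{1}$$
To *sweep from $\ell$ for $b$* means to append a copy $o$ of $b$ and then sweep $[\ell,o]$.

A sweep appends $|I|+1$ sums, which together have one more operand than all the gates of $I$. It also appends one constant and, for each $n$-ary primitive gate of $I$, $n$ primitive gates of arity $n$ and $n$ products. Hence:

**(Size)** A sweep appends total size $O(\text{size of }I)$. One extra sum gate in $I$, or one extra operand of a sum gate, causes exactly one extra item of the same kind to be appended.

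**Lemma 2.1 (Adjoints).** For $j\in I$, let $G_j$ be a smooth function of $z_1,\dots,z_{j-1}$. Fix the $z_j$ with $j<\ell$, and set $z_j=G_j(z)+\eta_j$ for $j\in I$. Then the numbers $\lambda_j=\partial z_o/\partial\eta_j|_{\eta=0}$ are the unique solution of
$$\lambda_j=[j=o]+\sum_{i\in I}\lambda_i\,\partial_jG_i(z).$$

*Proof.* The matrix $H=(\partial_jG_i)_{i,j\in I}$ is strictly triangular, and $dz=H\,dz+d\eta$. So $\lambda$ is row $o$ of $(1-H)^{-1}$. ∎

### 2.2 Geometric Perspective: Germs and Jets

A covector can be represented by a scalar function $k$, standing for its derivative at $0$. Its pullback along $F$ at $a$ is then represented by
$$u\mapsto k\big(F(a+u)-F(a)\big).$$
Thus nothing has to be differentiated until the covector is inspected.

Suppose that the argument of $k$ is a function, which $k$ merely samples at points $x_i$. The covector is then $v\mapsto\sum_iw_i\,v(x_i)$, where $w_i$ is the adjoint of the $i$-th sample. This recipe fails once derivatives are nested.

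**Example 2.2.** The derivative of $F(f)=f'(1)^2$ at $a(x)=x^2$ is $v\mapsto4v'(1)$. Yet the sample $f(1)$ has adjoint $0$.

One type level higher, let $G(\Phi)=\frac d{dx}\big|_{1}\Phi(\lambda y.\,xy)$. Its derivative is $V\mapsto\partial_\varepsilon|_0\,V(\lambda y.(1+\varepsilon)y)$. At $\Phi=0$, the product $xy$ is never even evaluated.

Both derivatives are *jets of point evaluations*, that is, functionals of the form
$$v\mapsto\partial_{\varepsilon_1}\cdots\partial_{\varepsilon_d}\big|_{0}\big(w(\varepsilon)\cdot v(u(\varepsilon))\big).$$
For a curried or tuple-valued $v$, a sequence of applications and projections takes the place of the single application.

## 3 A Language with Recursion and Nested Derivatives

### 3.1 Syntax

The *core language* is call-by-value and simply typed:
$$\begin{aligned}\sigma,\tau::={}&\mathsf R\mid\sigma\times\tau\mid\sigma\Rightarrow\tau\\ M,N::={}&x\mid\lambda x.M\mid M\,N\mid\langle M,N\rangle\mid\pi_iM\mid0\mid M+N\mid f(M_1,\dots,M_n)\\ &\mid\mathsf{if}\;M\;N_1\;N_2\mid\mathsf{rec}\,g\,x.M\mid\nabla M\,N.\end{aligned}$$
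The operations $0$, $+$ and $f\in\mathcal F$ act at type $\mathsf R$. The conditional tests the sign of a real. For $M:\mathsf R^n\Rightarrow\mathsf R$ and $N:\mathsf R^n$, the term $\nabla M\,N:\mathsf R^n$ is the gradient of $M$ at $N$. Here $n$ is arbitrary, and $M$ may have free variables of any type. A *program* is a closed term. We use $\mathsf{let}$ and tuple patterns as the usual abbreviations.

Addition extends to all types. At $\mathsf R$ we put $M\oplus N=M+N$. At products and function types, $M\oplus N$ is respectively
$$\mathsf{let}\;x=M;\,y=N\;\mathsf{in}\;\langle\pi_1x\oplus\pi_1y,\ \pi_2x\oplus\pi_2y\rangle,\qquad\mathsf{let}\;f=M;\,g=N\;\mathsf{in}\;\lambda x.\,fx\oplus gx.$$
Subtraction $\ominus$ is defined likewise.

An operation $m$ on terms of type $\mathsf R$ extends to all types by
$$m_{\mathsf R}(M)=m(M),\quad m_{\sigma\times\tau}(M)=\langle m_\sigma(\pi_1M),m_\tau(\pi_2M)\rangle,\quad m_{\sigma\Rightarrow\tau}(M)=\lambda x.\,m_\tau(M\,x).$$
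Taking $m(E)=0$ gives the *$\eta$-long zero* $0_\sigma$. Taking $m(E)=t\cdot E$ gives the scalar multiple $t\odot M$.

### 3.2 Evaluation

The machine evaluates terms whose free variables are the node variables $z_j:\mathsf R$ of a single tape $\mathcal T$. Values are node variables, pairs of values, abstractions and $\mathsf{rec}$ terms. The deterministic relation $(\mathcal T,M)\Downarrow(\mathcal T',V)$ has the following rules. Operands are evaluated first, from left to right.

- A value evaluates to itself. Other pairs, and projections, evaluate as usual.
- Applying $\lambda x.M$ to $V$ continues with $M[V/x]$. Applying $W=\mathsf{rec}\,g\,x.M$ to $V$ continues with $M[W/g,V/x]$.
- Each of $0$, $+$ and $f$ appends its gate and returns the new node. The gate of $0$ is the empty sum. Evaluation fails outside the domain of $f$.
- If the test of a conditional returns $z_j$, evaluation continues with $N_1$ when $\zeta_j>0$ and with $N_2$ when $\zeta_j<0$. It fails when $\zeta_j=0$.
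- If the operands of $\nabla$ return $F$ and $\langle z_{a_1},\dots,z_{a_n}\rangle$, append copies $x_1,\dots,x_n$ of $a_1,\dots,a_n$. Evaluate $F\langle z_{x_1},\dots,z_{x_n}\rangle$ to $z_b$. Perform a sweep $s$ from $x_1$ for $b$, and return $\langle z_{s(x_1)},\dots,z_{s(x_n)}\rangle$.

The *cost* of an evaluation is the number of rule instances plus the total size of the appended gates. Substitution is notation for an environment, so storing a term means storing a pointer. Real and index operations have unit cost.

Subderivations are nested or disjoint, which gives:

**(Nesting)** Let the sweep $r$ precede the sweep $s$. Among the nodes that $r$ sweeps or appends, the interval $I_s$ contains either all or none.

### 3.3 Pullback Terms

The language of [MO20] has dual types $\sigma^*$, and $0$ and $+$ at all types. It has neither $\mathsf{if}$, $\mathsf{rec}$ nor $\nabla$. We assume that the components of its function symbols are total members of $\mathcal F$.

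Its four special constructs are the first four rows below. In the second row, the typing rule ensures that $S_1$ denotes a map linear in $x$. We add the last two rows so that programs can use the covectors they compute.

The translation into the core language has $(\sigma^*)^\circ=\sigma^\circ\Rightarrow\mathsf R$. It sends $0$ and $+$ to $0_{\sigma^\circ}$ and $\oplus$, and is homomorphic on the constructs not listed.

| Term | Meaning | Translation |
|---|---|---|
| $\mathbf r^*:(\mathsf R^n)^*$ | $v\mapsto\sum_ir_iv_i$ | $\lambda\langle u_1,\dots,u_n\rangle.\sum_ir_iu_i$ |
| $(\lambda x.S_1)^*\cdot S_2$ | $v\mapsto S_2(S_1[v/x])$ | $\mathsf{let}\ k=S_2^\circ\ \mathsf{in}\ \lambda x.\,k\,S_1^\circ$ |
| $\mathcal Jf\cdot S$ | $x\mapsto Df(x)(S)$ | $\mathsf{let}\ u=S^\circ\ \mathsf{in}\ \lambda x.\langle\sum_iu_i\,\partial_if_j(x)\rangle_j$ |
| $(\Omega\,F)\cdot S$, with $F=\lambda x.P$ | $a\mapsto S(Fa)\circ DF(a)$ | see (2) |
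| $\mathsf{pair}(K,N):\mathsf R$ | $K(N)$ | $\mathsf{let}\ k=K^\circ;\,u=N^\circ\ \mathsf{in}\ \nabla(\lambda t.\,k(t\odot u))\,0$ |
| $\mathsf{coord}(K):\mathsf R^n$ | coordinates of $K:(\mathsf R^n)^*$ | $\nabla K^\circ\,0_{\mathsf R^n}$ |

A pullback is translated as
$$\mathsf{let}\ \omega=S^\circ\ \mathsf{in}\ \lambda a.\ \mathsf{let}\ b=F^\circ a;\ k=\omega\,b\ \mathsf{in}\ \lambda u.\ k\big(F^\circ(a\oplus u)\ominus b\big).\tag{2}$$

### 3.4 Expansion into Jets

Fix a program $K:\sigma\Rightarrow\mathsf R$ and fresh variables $h:\sigma$ and $t:\mathsf R$.

**Recording.** We add an auxiliary term $\mathsf{mark}[E]:\mathsf R$, where $E:\mathsf R$ may mention $h$. Substitution enters $E$. The machine treats a mark as $0$, except that it also stores $E$, unevaluated, at the new node $y$. We call $y$ *marked*, and write $E_y$ for its term.

Let $\mathsf{probe}_\sigma=\mathsf{mark}_\sigma(h)$. For a term $M$, obtain $M^\flat$ by replacing marks with $0$. Obtain $M^\sharp$ by recursively replacing $\mathsf{mark}[E]$ with $t\cdot E^\sharp$. Both operations preserve values and commute with substitution, and
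$$\mathsf{probe}_\sigma^\flat=0_\sigma,\qquad\mathsf{probe}_\sigma^\sharp=t\odot h.$$

To *expand* $K$, evaluate $K\,\mathsf{probe}_\sigma$ from the empty tape. Then perform a *final sweep* from node $1$ for the result. Each $E_y$ consists of $h$ followed by projections and applications to values, which may be closures.

**Reading the tape.** Fix a marked node $y$. Let $s_1,\dots,s_{d+1}$ be the sweeps whose intervals $I_1,\dots,I_{d+1}$ contain $y$, in order of execution. The last is the final sweep. The *depth* $d=d_y$ counts the gradients in progress when $y$ was created.

For $k\le d$, put $B_k=I_k\cup s_k(I_k)$. By (Nesting), $B_k\subseteq I_{k+1}$. Let $\kappa_k$ be the involution of $B_k$ that exchanges $j$ and $s_k(j)$, and let $\beta_k=s_{k+1}\circ\kappa_k$, defined on $B_k$. For every node $a$, put
$$\theta^y_a(\varepsilon)=\sum_{r\ge0}\ \sum_{1\le k_1<\dots<k_r\le d}\varepsilon_{k_1}\cdots\varepsilon_{k_r}\ \zeta_{\beta_{k_r}\cdots\beta_{k_1}(a)},\tag{3}$$
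omitting the terms whose index is undefined. The *weight* of $y$ is $w_y=\theta^y_{s_1(y)}$. With the semantics of Section 4, the *jet* of $y$ is
$$J_y(v)=\partial_{\varepsilon_1}\cdots\partial_{\varepsilon_d}\big|_0\Big(w_y(\varepsilon)\cdot[\![E_y^\flat]\!]\big(h:=v,\ z:=\theta^y(\varepsilon)\big)\Big).\tag{4}$$

The output consists of the terms $E_y$, the coefficients of the weights, and the tape with the table of each sweep and a pointer to its enclosing sweep. Each $\beta_k$ is a constant-time lookup. So the polynomial for any real number captured by $E_y$ can be read off in time $O(2^{d_y})$.

**Example 3.1.** For $F$ in Example 2.2, take $K=\lambda u.F(a\oplus u)$. There is one mark $y$, of depth $1$. Its term is $h\,z_x$, where $x$ is the input of the inner gradient. The program returns the square of $z_{s_1(x)}$, whose value is $2$. Hence $\theta_x=1+4\varepsilon$ and $w_y=1$, so $J_y(v)=4v'(1)$.

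For $G$, the recorded term is $h(\lambda y.\,z_xy)$, with $\theta_x=1+\varepsilon$ and weight $1$. This again gives the expected answer.

## 4 Model

We use one model for the whole core language, and a class of categories for its total fragment. The proofs in Sections 4.3 and 4.4 apply to both.

### 4.1 Domains with Plots

The first model is the type hierarchy of Vákár's $\omega$-diffeological spaces [Vák20]. Each type has an $\omega$-cpo $[\![\sigma]\!]$ and a class of *plots*, which are partial maps $\mathbb R^n\rightharpoonup[\![\sigma]\!]$ with open domain.

- $[\![\mathsf R]\!]$ is $\mathbb R$, discretely ordered. Its plots are the smooth maps.
- Products are formed componentwise.
- $[\![\sigma\Rightarrow\tau]\!]$ consists of the continuous maps $[\![\sigma]\!]\to[\![\tau]\!]_\bot$ that send plots to plots, ordered pointwise. A map $q$ is a plot if $(x,y)\mapsto q(x)(p(y))$ is a plot for every plot $p$.

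Terms have their usual strict interpretation. Recursion is a least fixed point, and a conditional is undefined when its test is $0$. The term $\nabla M\,N$ denotes the gradient of $[\![M]\!]$ at $[\![N]\!]$. It is defined exactly when $M\,N$ is.

**Lemma 4.1.** Every term denotes a continuous partial map that sends plots to plots.

### 4.2 Standard Differential Lambda-Categories

In a differential $\lambda$-category [BEM10], $D[f]\langle v,a\rangle$ is the derivative of $f$ at $a$ along $v$. A morphism $f$ is *linear* if $D[f]=f\circ\pi_1$. We call the category *standard* if it is well-pointed and satisfies two conditions.

1. It has an object $R$ whose points are the reals. The morphisms $R^n\to R$ are smooth functions and include the total primitives. On them, $0$, $+$ and $D$ have their usual meaning.
2. Each object $A$ has a linear monomorphism $A^*\to(A\Rightarrow R)$. A morphism into $A\Rightarrow R$ factors through it exactly when all its values are linear.

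Convenient vector spaces, the model exhibited in [MO20], form a standard category [KM97, BET10, MO20].

A standard category interprets pullback terms by the middle column of the table in Section 3.3. It also interprets the *total* core terms, meaning those without $\mathsf{if}$, $\mathsf{rec}$ or partial primitives. The operator $\nabla$ is obtained by differentiating the evaluation morphism.

**Proposition 4.2 (Translation).** In a standard category, $[\![P^\circ]\!]=[\![P]\!]$ for every closed pullback term $P:\mathsf R^n$. Moreover, there are morphisms $\iota:[\![\sigma]\!]\to[\![\sigma^\circ]\!]$, equal to the identity when $\sigma$ contains no dual, such that
$$[\![K]\!](v)=\frac d{dt}\Big|_0[\![K^\circ]\!](t\odot\iota v)$$
for every closed $K:\sigma^*$ and every $v\in[\![\sigma]\!]$.

### 4.3 Correctness

From now on, $[\![-]\!]$ is the domain model or, for total terms, a standard category. We use the defining clauses, substitution of values, and two further properties.

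- **(Smoothness)** A real-valued term is a smooth function of its real variables, with open domain, when its other variables are fixed.
- **(Erasure)** If $E:\mathsf R$ and $[\![E^\sharp]\!]$ is defined in an environment with $t=0$, then $[\![E^\flat]\!]$ has the same value there.

The first is Lemma 4.1, or condition 1. The second holds because $0\cdot M$ is either $0$ or undefined, and every clause is monotone in the denotations of its subterms.

Fix $v\in[\![\sigma]\!]$ as the value of $h$. The machine has run with the argument $0_\sigma$. We shall describe the meaning of the program at $t\odot v$ by deforming its tape. Define functions $e_j(t,z)$ by
$$e_y=[\![E_y^\sharp]\!]\quad(y\text{ marked}),\qquad e_{s(j)}=\sum_{i\in I_s}z_{s(i)}\,\partial_je_i\quad(j\in I_s),\tag{5}$$
where $s$ ranges over the sweeps performed by the $\nabla$ rule. At all other nodes put $e_j=0$.

By induction, $e_j$ depends only on $t$ and the nodes before $j$. Indeed, in (5) only the terms with $i>j$ contribute, and these have $s(i)<s(j)$. The *deformed gates* are
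$$G_j=g_j+t\,e_j.$$
They occur only in the proof and are never computed.

**Lemma 4.3 (Deformation).** Let $(\mathcal T,M)\Downarrow(\mathcal T',V)$, where $\mathcal T$ has $n$ nodes. Suppose that $[\![M^\sharp]\!]$ is defined at $(t,z)=(0,\zeta)$.

Then $e_j$ is smooth near $(0,\zeta)$ for every new node $j$. Furthermore, take $(t,z_1,\dots,z_n)$ near $(0,\zeta_1,\dots,\zeta_n)$, and extend $z$ by $z_j=G_j(t,z)$ for $j>n$. Then
$$[\![M^\sharp]\!](t,z)=[\![V^\sharp]\!](t,z).$$
If no marked node is created, the definedness hypothesis can be dropped.

*Proof.* We use induction on the derivation. The extension of $z$ is continuous and takes the value $\zeta$ at the base point. So the conclusions for successive premises can be composed after shrinking the neighbourhood.

The definedness hypothesis passes to each premise in turn. For operands, this is strictness. For a function body, a chosen branch or the call made by $\nabla$, it follows from the conclusions already obtained for the operands. The hypothesis is needed only for marks.

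*Values, pairs, projections and applications.* These follow from the defining clauses, substitution of values and the fixed-point equation.

*Zero, sums and primitives.* The new node has $G_j=g_j$, and the domain of $g_j$ is open.

*Conditionals.* The test returns a node with $\zeta_j\ne0$. Its deformed value has the same sign nearby, so the semantics selects the branch that the machine took.

*Marks.* Here $M^\sharp=t\cdot E_y^\sharp$, so $e_y$ is defined at the base point. It is smooth nearby by (Smoothness), and $[\![M^\sharp]\!]=t\,e_y=G_y$.

*Gradients.* We use the notation of Section 3.2. Let $f=[\![F^\sharp]\!](t,z)$, which depends only on $t$ and the nodes before $x_1$. By induction for the operands, the left-hand side is $\nabla f(z_{a_1},\dots,z_{a_n})$.

Apply the induction hypothesis to the call $F\langle z_{x_1},\dots,z_{x_n}\rangle$, in which the $z_{x_i}$ are independent variables. It shows that the deformed gates compute $z_o=f(z_{x_1},\dots,z_{x_n})$ for all nearby values of these variables. So Lemma 2.1, applied to the $G_j$, gives $\lambda_{x_i}=\partial_if(z_{a_1},\dots,z_{a_n})$.

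The functions $e_{s(j)}$ are smooth by (5), and the auxiliary gates of the sweep are not deformed. Therefore (1) and (5) give
$$z_{s(j)}=[j=o]+\sum_{i\in I_s}z_{s(i)}\big(\partial_jg_i+t\,\partial_je_i\big)=[j=o]+\sum_{i\in I_s}z_{s(i)}\,\partial_jG_i.$$
By uniqueness, $z_{s(x_i)}=\lambda_{x_i}$. ∎

**Theorem 4.4 (Soundness and Adequacy).** Let $M$ be a term without marks whose free variables are nodes of $\mathcal T$. Then $M$ evaluates from $\mathcal T$ if and only if $[\![M]\!](\zeta)$ is defined. If the result is $V$, then $[\![M]\!](z)=[\![V]\!](z)$ whenever the old nodes are near their stored values and the new nodes are computed by their gates.

Everything except the "if" direction is Lemma 4.3 without marks. That direction is proved in the Appendix.

### 4.4 Reverse-mode AD at All Types

**Theorem 4.5 (Expansion).** Let $\sigma$ be any core type. Let $K:\sigma\Rightarrow\mathsf R$ be a program such that $K\,0_\sigma$ evaluates with cost $T$.

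1. The expansion of $K$ costs $O(T)$, and $\sum_y2^{d_y}\le T$.
2. For every $v\in[\![\sigma]\!]$ such that $[\![K]\!](0\odot v)$ is defined, all $J_y(v)$ are defined, and
$$\frac d{dt}\Big|_0[\![K]\!](t\odot v)=\sum_yJ_y(v).$$
3. Suppose that such a $v$ is denoted by a program, which is evaluated after the expansion to a value $U$. Let $T_y$ be the cost of the call $E_y^\flat[U/h]$. Then the sum can be computed with further cost $O\big(1+\sum_yC^{d_y}T_y\big)$, where $C$ depends only on $n_0$.

In a standard category, the condition on $v$ always holds.

*Proof.* **1.** Apart from storing pointers, the evaluation of $K\,\mathsf{probe}_\sigma$ is that of $K\,0_\sigma$. The final sweep and all the sweep tables cost $O(T)$ by (Size).

Consider the nodes $s_{k_r}(\cdots s_{k_1}(y))$ for $k_1<\dots<k_r\le d_y$. They are created before the final sweep. They are pairwise distinct, also as $y$ varies, because an adjoint determines its sweep and its origin, and a marked node is not an adjoint. Hence $\sum_y2^{d_y}\le T$, which also bounds the cost of writing the weights.

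**2.** By Lemma 4.3, for small $t$ we have $[\![K]\!](t\odot v)=z_o(t)$. Here $o$ ends the interval of the final sweep $s$, and $z_j(t)=g_j(z(t))+t\,e_j(t,z(t))$. Apply Lemma 2.1 to the undeformed gates, with $\eta_j=t\,e_j(t,z(t))$. This gives
$$\frac d{dt}\Big|_0[\![K]\!](t\odot v)=\sum_{j\le o}\zeta_{s(j)}\,e_j(0,\zeta).\tag{6}$$

The recursion (5) is linear in the functions placed at the marked nodes. So $e_j=\sum_ye_j^y$, where $e^y$ is obtained by keeping the function at $y$ and replacing those at the other marks with $0$.

Fix $y$, and use the notation of Section 3.4. We claim that $e^y$ vanishes outside
$$\{y\}\cup s_1(I_1)\cup\dots\cup s_d(I_d).$$
Proceed through the sweeps in order of execution. By (Nesting), an interval that misses $y$ also misses every $s_k(I_k)$. So $e^y$ vanishes on that interval, and hence on its adjoints by (5). This proves the claim. In particular, the restriction of $e^y$ to $I_1$ is supported on $\{y\}$, and its restriction to $I_{k+1}$ is supported on $B_k$.

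For $1\le k\le d+1$, define
$$\Pi_k(z)=\sum_{i\in I_k}z_{s_k(i)}\,e_i^y(0,z).$$
The contribution of $y$ to (6) is $\Pi_{d+1}(\zeta)$. By (Erasure), near $\zeta$ we have
$$\Pi_1(z)=z_{s_1(y)}\,[\![E_y^\flat]\!](v,z).$$

Let $k\le d$ and $i\in I_k$. By (5), $\partial_i\Pi_k=e^y_{s_k(i)}$ at $t=0$. Also $\partial_{s_k(i)}\Pi_k=e_i^y$, since no $e^y_j$ with $j\in I_k$ depends on a node appended by $s_k$. These two identities together say that
$$e^y_{\kappa_k(a)}(0,z)=\partial_a\Pi_k(z)\qquad(a\in B_k).$$
Reindexing the definition of $\Pi_{k+1}$ by $\kappa_k$ therefore yields
$$\Pi_{k+1}(z)=\sum_{a\in B_k}z_{\beta_k(a)}\,\partial_a\Pi_k(z)=\partial_{\varepsilon_k}\big|_0\,\Pi_k\big((1+\varepsilon_kA_k)z\big).$$
Here $A_k$ is the linear map with $(A_kz)_a=z_{\beta_k(a)}$ for $a\in B_k$, and $(A_kz)_a=0$ otherwise. Iterating, we obtain
$$\Pi_{d+1}(\zeta)=\partial_{\varepsilon_1}\cdots\partial_{\varepsilon_d}\big|_0\,\Pi_1\big((1+\varepsilon_1A_1)\cdots(1+\varepsilon_dA_d)\,\zeta\big).$$

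The $a$-th coordinate of $A_{k_1}\cdots A_{k_r}\zeta$ is $\zeta_{\beta_{k_r}\cdots\beta_{k_1}(a)}$, or $0$ if that index is undefined. So the argument of $\Pi_1$ is $\theta^y(\varepsilon)$, and $\Pi_{d+1}(\zeta)=J_y(v)$.

**3.** By part 2 and Theorem 4.4, the call $E_y^\flat[U/h]$ terminates. The gates it appends compute its denotation as a function of the older nodes, near $\zeta$. The value $U$ mentions only nodes created after the expansion, and $\theta^y$ is constant on these.

Append $d=d_y$ zero nodes to serve as $\varepsilon_1,\dots,\varepsilon_d$. For each older node $a$ that the call reads or returns, append gates computing $\theta^y_a(\varepsilon)$. Copy the gates of the call with these inputs, and multiply the result by $w_y(\varepsilon)$. This has size $O(2^dT_y)$ and computes the bracket in (4) near $\varepsilon=0$.

Now sweep $d$ times from $\varepsilon_1$, taking the adjoint of $\varepsilon_k$ as the result after the $k$-th sweep. By Lemma 2.1, the last result is $J_y(v)$. By (Size), each sweep multiplies the size by at most a constant. ∎

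Next we compare the cost with that of an ordinary application. Call $\sigma$ *uncurried* if it is a product of copies of $\mathsf R$ and of types $\rho\Rightarrow\mathsf R^m$, with $\rho$ arbitrary. Write $|\sigma|$ for the size of $\sigma$.

**Corollary 4.6 (Cheap Gradient).** Let $F:\sigma\Rightarrow\mathsf R$ and $A:\sigma$ be programs such that $F\,A$ evaluates with cost $T_0$. The derivative of $F$ at $A$ is obtained by expanding
$$K=\mathsf{let}\ f=F;\ a=A\ \mathsf{in}\ \lambda u.\,f(a\oplus u).$$
This costs $O\big(T_0+Q+\sum_y2^{d_y}\big)$, where $Q$ counts the function values produced by the probe.

If $\sigma$ is uncurried, then $Q\le|\sigma|$. If, in addition, the argument is called inside at most $d$ nested gradients, the cost is $O(2^d|\sigma|\,T_0)$.

*Proof.* Induction on $\sigma$ gives $[\![a\oplus0_\sigma]\!]=[\![a]\!]$. So $K\,0_\sigma$ terminates by Theorem 4.4.

The displayed $\oplus$ creates *wrappers* $\lambda x.\,a'x\oplus p\,x$, where $p$ comes from the probe, and sums $z_b+z_y$, where $y$ is marked. Recursively replace each wrapper by $a'$ and each such sum by $z_b$, and delete the steps that run the probe and this $\oplus$. The numerical values are unchanged, so the result is the evaluation of $F\,A$, up to $O(1)$ rule instances.

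Each deleted use of the probe and $\oplus$ takes a number of rule instances linear in the number of marks and functions it produces. These uses total $O(Q+\sum_y1)$. The extra gates are one empty sum and one binary sum for each mark, and they lie in the same sweep intervals. By (Size), each enclosing sweep doubles this extra material, giving total size $4\cdot2^{d_y}$. Theorem 4.5(1) now gives the first bound.

For uncurried $\sigma$, wrappers are created only at the start, so $Q\le|\sigma|$ and no wrapper wraps another. Distinct calls of wrappers thus correspond to distinct applications in the run of $F\,A$. Hence there are at most $|\sigma|(1+T_0)$ marks. ∎

For $\sigma=\mathsf R^n$, the first bound is the classical $O(T_0+n)$. In general, $\sum_y2^{d_y}$ is the number of coefficients of the weights.

**Corollary 4.7 (Pullback Terms).** Let $K:\sigma^*$ be a closed pullback term, possibly using $\mathsf{pair}$ and $\mathsf{coord}$. Then $K^\circ\,0_{\sigma^\circ}$ terminates. If its cost is $T$, the expansion of $K^\circ$ costs $O(T)$, and in every standard category
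$$[\![K]\!](v)=\sum_yJ_y(\iota v)\qquad\text{for all }v\in[\![\sigma]\!].$$
For terms of the original language of [MO20], every $d_y$ is $0$.

*Proof.* The term $K^\circ$ is total, so Theorem 4.4, applied in convenient vector spaces, gives termination. Combine Theorem 4.5 with Proposition 4.2. Only $\mathsf{pair}$ and $\mathsf{coord}$ introduce $\nabla$. ∎

At curried types, no bound linear in $T_0$ alone is possible for a list of jets.

**Proposition 4.8.** Let $\sigma=((\mathsf R\Rightarrow\mathsf R)\times\mathsf R)\Rightarrow(\mathsf R\Rightarrow\mathsf R)$. There are total programs $F_m$ and $A$, without $\nabla$, such that $F_m\,A$ costs $O(m)$, while the derivative of $F_m$ at $A$ is not a sum of fewer than $m^2$ jets of point evaluations.

*Proof.* Take $A=\lambda p.\,\pi_1p$ and
$$F_m=\lambda a.\ \mathsf{let}\ f_0=\lambda y.0;\ f_1=a\langle f_0,1\rangle;\ \dots;\ f_m=a\langle f_{m-1},m\rangle\ \mathsf{in}\ \sum_{j=1}^mf_m\,j.$$
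At $A$, every $f_i$ is $f_0$, so the cost is $O(m)$.

For a polynomial $\psi$, consider the direction $v\langle f,x\rangle\,y=\psi(x,y)$. At $A+tv$ we have $f_i(y)=f_{i-1}(y)+t\,\psi(i,y)$. The derivative is therefore $\sum_{i,j=1}^m\psi(i,j)$.

A single jet depends only on finitely many derivatives of $\psi$ at one point. Fewer than $m^2$ jets miss some point $(i,j)$. Choose $\psi$ nonzero there, vanishing at the other grid points, and vanishing to high order at the points of the jets. Every jet is then $0$, but the derivative is not. ∎

## 5 Related Work

### 5.1 The Pullback Language

Mak and Ong [MO20] list two kinds of irreducible pullback. One arises from an application whose head is not an abstraction. It includes the pullback along $\lambda x.(\mathcal Jf\cdot\mathbf r)\,x$, so their strategy leaves this second derivative uncomputed.

Their Reduction 6 composes dual maps by substitution. When the 1-form is a variable, it turns the $n$-step let series $z_{i+1}=z_i+z_i$ into a linear term with $2^n$ summands. Corollary 4.7 removes both difficulties.

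Their soundness theorem concerns their own rewrite rules, and is stated for open terms and for categories that need not be standard. We make no claim in that generality.

### 5.2 Differentiable Programming Languages

**First-order inputs.** Abadi and Plotkin [AP20] prove adequacy for a first-order language with recursion and nested reverse derivatives. We follow their treatment of sign tests and their use of execution traces. Recording the reverse sweep so that it can be differentiated again is established practice, for example in PyTorch [P+19].

Higher-order programs with first-order inputs and outputs are treated in [HSV20], with recursion in [Vák20, MP21], and with variants in [LSV26]. Cost bounds appear in [BMP20, K+22, SV24]. Pearlmutter and Siskind [PS08] support nested reverse mode for closures. There, the cotangent of a closure concerns its captured variables, rather than arbitrary variations of the function.

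**Higher-order inputs.** The closest work is CHAD [Vák21, VS22]. Its cotangents at function types are formal sums of arguments paired with cotangents, which correspond to our jets of depth zero. Smeding and Vákár [SV24] show that its higher-order rules are exponentially inefficient, and restore efficiency by closure conversion or defunctionalisation.

Derivatives of functionals are also computed in [SMC21, DEG22, Lin24]. These systems have primitives, such as integration, that ours lacks. Manzyuk et al. [M+19] use $\eta$-expansion to avoid perturbation confusion in higher-order forward mode, and discuss the difficulty of keeping constant overhead. We know of no earlier cheap gradient theorem for inputs of arbitrary simple type in the presence of nested differentiation.

**Methods.** In finite dimensions it is well known that repeated reverse sweeps compute tangents as well as adjoints [GW08]. The involutions $\kappa_k$ reflect the canonical isomorphism $T^*T^*M\cong T^*TM$; see [MX94]. The Appendix uses Plotkin's adequacy method [Plo77], and relations of varying arity [JT93] on smooth families, in the spirit of [HSV20].

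## 6 Conclusion and Future Directions

At every simple type, one run on a probe and one further sweep turn the derivative of a terminating program into a finite sum of jets. The program may use recursion and nested derivatives. For closed pullback terms in standard categories, this strengthens conditional correctness to termination, an explicit answer and a linear cost bound.

**Future Directions.** Inside a program, each use of $\mathsf{pair}$ reruns the function that represents the covector. We have not shown that expansion itself can be made a nestable term former with the same bounds. The obstacle is that an argument recorded by an outer probe may capture an inner probe, so that perturbing the outer call changes the inner list of jets.

## Appendix: Proofs

### A.1 Proof of Lemma 4.1

Induction on types shows that each $[\![\sigma]\!]$ is an $\omega$-cpo, that constant maps are plots, and that plots are closed under suprema of increasing sequences and precomposition with smooth partial maps. At $\mathsf R$, such a supremum is an increasing union of smooth maps on open sets. At function types, each property follows from the same property of the result type.

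Now use induction on terms. Variables, pairs, projections and arithmetic are immediate. Abstraction is the definition of a function plot, and application follows by precomposing with the diagonal. A recursive function is the supremum of its approximants, each of which preserves plots.

A conditional joins two plots with disjoint open domains. Such a union is a plot, by another induction on types.

For $\nabla$, let $q$ be a plot of type $\mathsf R^n\Rightarrow\mathsf R$. Then $(x,y)\mapsto q(x)(y)$ is smooth with open domain, and so is its gradient in $y$. Continuity holds because $f\sqsubseteq f'$ at this type means that $f$ is the restriction of $f'$ to an open set. ∎

### A.2 Proof of Theorem 4.4

It remains to show that a defined term evaluates. Define a relation $d\lhd_{\mathcal T}V$ between semantic elements and values.

- At $\mathsf R$, it says that $V=z_j$ and $d=\zeta_j$.
- At products, it is componentwise.
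- At function types, it says the following. Whenever $\mathcal T'$ extends $\mathcal T$, $d'\lhd_{\mathcal T'}V'$ and $d(d')$ is defined, we have $(\mathcal T',V\,V')\Downarrow(\mathcal T'',U)$ with $d(d')\lhd_{\mathcal T''}U$.

The relation persists when the tape is extended. In the domain model, it holds of the nowhere-defined function. It is also closed under suprema of chains in $d$, by induction on types and determinism of evaluation.

We claim that if $\gamma\lhd_{\mathcal T}\vec V$ and $[\![M]\!]\gamma$ is defined, then $M[\vec V/\vec x]$ evaluates to a value related to $[\![M]\!]\gamma$. The proof is by induction on $M$. For every construct except $\mathsf{rec}$ and $\nabla$, the claim follows directly from the induction hypothesis and the evaluation rule. For $\mathsf{rec}$, each approximant is related to the recursive value, by induction on its index, and hence so is their supremum.

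For $\nabla$, the operands evaluate to values with $f\lhd F$ and $x\lhd\langle z_{a_1},\dots,z_{a_n}\rangle$, where $x\in\operatorname{dom}f$. The copies are also related to $x$. So the call of $F$ terminates, and then the sweep does too. By soundness, the returned nodes carry the gradient of $[\![F]\!](\zeta)$ at $x$.

Any $x'\in\operatorname{dom}f$ can be put on the tape as constants. The relation and soundness then give $[\![F]\!](\zeta)(x')=f(x')$. Since $\operatorname{dom}f$ is open, the two gradients at $x$ agree. This proves the claim.

Apply the claim with each $\zeta_j$ related to $z_j$. ∎

### A.3 Proof of Proposition 4.2

For a curve $c:R\to A$, write $\dot c=D[c]\langle1,0\rangle$. By the chain rule, $f\circ c$ has velocity $D[f]\langle\dot c,c(0)\rangle$. This equals $f(\dot c)$ when $f$ is linear.

Define scalar multiplication on each $[\![\sigma]\!]$ pointwise. Projections, evaluations at points and the inclusions $A^*\to(A\Rightarrow R)$ are linear. Their composites into $R$ separate the points of $[\![\sigma]\!]$. Testing against these composites shows that the points form a vector space, and that $t\mapsto tv$ has velocity $v$.

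**The relation.** For morphisms $p:R^n\to[\![\sigma^\circ]\!]$ and $q:R^n\to[\![\sigma]\!]$, define $p\sim q$ as follows.

- At $\mathsf R$, it is equality. At products, it is componentwise.
- At function types, it requires $\big(x\mapsto p(rx)(p'x)\big)\sim\big(x\mapsto q(rx)(q'x)\big)$ for all morphisms $r:R^m\to R^n$ and all $p'\sim q'$ with domain $R^m$.
- At $\sigma^*$, it requires
$$\frac d{dt}\Big|_0p(x)\big(c^\circ(t)\big)=q(x)(\dot c)$$
for all points $x$ and all curves $c^\circ\sim c$ of type $\sigma$ with $c(0)=0$.

By induction on types, the relation is closed under precomposition. It also matches the zero, $\oplus$, $\ominus$ and $\odot$ on the left with the vector operations on the right.

**Terms.** We show by induction on $P$ that $[\![P^\circ]\!]$ and $[\![P]\!]$ send related environments to related results. The $\lambda$-calculus constructs, zero and sums follow from the definition and the closure properties. Primitives, $\mathcal Jf\cdot S$ and $\mathbf r^*$ follow from ordinary calculus, since the relation is equality at $\mathsf R^n$.

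The clause for duals is pointwise, so in the remaining cases we may fix the environment. Let $c^\circ\sim c$ be curves with $c(0)=0$.

*Dual maps.* Let $k\sim\alpha$ interpret $S_2$, and let $L^\circ\sim L$ interpret $\lambda x.S_1$. Since $L$ is linear, $L\circ c$ vanishes at $0$ and has velocity $L\dot c$. So $k\circ L^\circ\circ c^\circ$ has derivative $\alpha(L\dot c)$, as required.

*Pullbacks.* Let $F^\circ\sim F$ and $a^\circ\sim a$. Put $b^\circ=F^\circ a^\circ$ and $b=Fa$. The 1-forms give related covectors $k\sim\alpha$ at these points. We have
$$F^\circ(a^\circ\oplus c^\circ)\ominus b^\circ\ \sim\ F(a+c)-b.$$
The right-hand curve vanishes at $0$ and has velocity $D[F]\langle\dot c,a\rangle$. So the function returned by (2) has derivative $\alpha(D[F]\langle\dot c,a\rangle)$ along $c^\circ$, as required.

*Pairing and coordinates.* If $u\sim v$, then $t\odot u$ and $tv$ are related curves. Thus $k\sim\alpha$ gives
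$$\frac d{dt}\Big|_0k(t\odot u)=\alpha(v).\tag{7}$$
This handles $\mathsf{pair}$. Taking basis vectors handles $\mathsf{coord}$.

**Directions.** Define $\iota:[\![\sigma]\!]\to[\![\sigma^\circ]\!]$ and $\rho:[\![\sigma^\circ]\!]\to[\![\sigma]\!]$ simultaneously. They are identities at $\mathsf R$ and componentwise at products. At function types and dual types, respectively, put
$$\iota f=\iota\circ f\circ\rho,\quad\rho f=\rho\circ f\circ\iota;\qquad\iota\alpha=\alpha\circ\rho,\quad\rho k=D[k\circ\iota]\langle-,0\rangle.$$
The last map is a morphism into $\sigma^*$, because it is a curried partial derivative and its values are linear. Both maps are identities when $\sigma$ contains no dual.

We claim that $\iota\circ q\sim q$ always holds, and that $p\sim q$ implies $\rho\circ p=q$. Use simultaneous induction on types. At $\mathsf R$, products and function types, both statements follow by unfolding the definitions and using well-pointedness.

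At a dual type, the first holds because $(\iota\alpha)\circ c^\circ=\alpha\circ c$. For the second, let $k\sim\alpha$ and test on the related curves $\iota(tv)\sim tv$. This gives $(\rho k)(v)=\alpha(v)$.

The first assertion of the proposition is the relation at $\mathsf R^n$. The second is (7) with $k=[\![K^\circ]\!]$, $\alpha=[\![K]\!]$ and $u=\iota v$. ∎
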